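# The optimal error exponent for community detection in multi-layer network data

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We determine how accurately common communities can be recovered from a sparse multi-layer stochastic block model with unknown connectivity matrices. The matrices may all differ, and their number may be any power of the number of nodes. The optimal error exponent is the Chernoff–Hellinger divergence, summed over layers, between rows of their posterior means, where the prior is their own empirical distribution. Our upper and lower bounds match for each collection of matrices, up to an arbitrarily small relative change in the number of nodes, and they give a sharp threshold for exact recovery. The estimator does not know the prior. A condition on layer complexity is required, but it is automatic for two communities and polynomially small edge probabilities.

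*Some key words:* Community detection; Empirical Bayes; Exact recovery; Minimax risk; Sparse network.

## 1. INTRODUCTION

A multi-layer network records $m$ kinds of interaction among the same $n$ nodes. In the multi-layer stochastic block model, the layers share one partition into $K$ communities and each has its own connectivity matrix, with entries of order $\rho$. Some layers may be assortative and others not, so adding them can erase the communities.

Lei et al. (2020) analysed least squares in this model. For $m=O(n)$ and balanced, well-separated communities, their main theorem bounds the error proportion in the sparse case by a multiple of $(\log n)^{3/2}/(n\rho m^{1/2})$. Lei & Lin (2023) obtained a similar density requirement with a spectral method. Lucca & Pesenti (2026) and Zhou & Zhu (2026) sharpened the underlying tensor inequality. For $\rho\asymp1/n$, the latter showed that least squares with $K\ge3$ has its threshold at $m\asymp\log n/\log\log n$, and that a regularized version has error $O_P\{1/\min(m,n)\}$. Lei et al. (2024) proved that $nm\rho\to\infty$ suffices in a two-block model with two specified layer types and $n^2\rho\to\infty$, and asked for a method covering general matrices.

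Exact error exponents are known for one layer (Zhang & Zhou, 2016; Gao et al., 2017) and for assortative layers (Paul & Chen, 2016; Chen et al., 2022). Like the exact recovery threshold of Abbe & Sandon (2015), they equal what could be achieved with known connectivity. With many weak layers, that benchmark is out of reach. Ndaoud (2022) quantified the analogous loss in a Gaussian mixture, for the least favourable centre of a given norm.

The contribution of this paper is to identify the exponent, including its constant, for general connectivity matrices, whether or not they can be estimated. In the setting of Lei et al. (2020) described above, it replaces the polynomial bound by an optimal exponential one, with exponent of order $nm\rho$. The upper bound selects a classifier by estimating its Chernoff bound from unlabelled nodes. The lower bound shows that the part of the connectivity that cannot be predicted is useless for classification.

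Several ingredients are borrowed. The empirical prior comes from compound decision theory (Robbins, 1951), and Greenshtein & Park (2009) used empirical Bayes means for supervised classification. We also use moment matching as in Ghosal & van der Vaart (2001), label alignment as in Gao et al. (2017), the single-node reduction of Zhang & Zhou (2016), and averaging over added observations as in Montanari (2008). Lemma 7 is an elementary relative of the bounds on permutation mixtures of Han & Niles-Weed (2024).

## 2. TENSOR BLOCK MODELS AND THEIR INFORMATION

Let $g\in\{1,\ldots,K\}^n$ have community sizes $n_1,\ldots,n_K$, and let $B_1,\ldots,B_m$ be the symmetric $K\times K$ layers of a tensor $B$. We observe independent variables
$$Y_{iuj}=Y_{iju}\sim\mathrm{Bernoulli}(B_{ig_ug_j})\qquad(1\le i\le m,\ 1\le u<j\le n).$$
The loss $\mathrm{err}(\hat g,g)$ is the proportion of mislabelled nodes, minimized over label permutations. Symmetric matrices are identified with points of $\mathbb R^d$, where $d=K(K+1)/2$, and norms are Euclidean.

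For sample sizes $N=(N_{kl})_{k\le l}$, let $f_b(x;N)$ be the mass function of independent $\mathrm{Binomial}(N_{kl},b_{kl})$ counts. A prior $\nu$ has posterior mean
$$\phi_\nu(x;N)=\frac{\int b\,f_b(x;N)\,d\nu(b)}{\int f_b(x;N)\,d\nu(b)}.$$
Let $\pi$ be the empirical distribution of the nonrandom matrices $B_1,\ldots,B_m$.

Fix $k\ne k'$, which we often omit from the notation. For $t\in[0,1]$, put
$$D_t(x,y)=(1-t)x+ty-x^{1-t}y^t,\qquad \psi_t(b)=\sum_l n_lD_t(b_{kl},b_{k'l}).$$
The benchmark for known $B$ is $I^0=\min_{k\ne k'}I^0_{kk'}$, where $I^0_{kk'}=\max_t\sum_i\psi_t(B_i)$. To account for unknown $B$, take $X_i\sim f_{B_i}(\cdot\,;N)$ and define
$$H_t(N)=\sum_{i=1}^mE\,\psi_t\{\phi_\pi(X_i;N)\},\qquad H(N)=\max_tH_t(N).$$
Let $N(s)_{kl}=\lceil s^2n_kn_l/(1+1_{\{k=l\}})\rceil$, and set
$$I_{kk'}(s)=sH\{N(s)\},\qquad I(s)=\min_{k\ne k'}I_{kk'}(s).\tag{1}$$
Thus $I(s)$ refers to a network with the same matrices and community proportions, but with $sn$ nodes.

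## 3. AN EMPIRICAL BAYES APPROACH AND ITS STATISTICAL PROPERTIES

Divide $\mathbb R^d$ into cubes of side $\rho^{1/2}/n$, the accuracy with which one layer determines its matrix. Let $M$ be the number of cubes that contain some $B_i$.

*Assumption* 1. Sparsity and balance: $K\ge2$ and $a\in(0,1/2]$ are fixed, $\min_ln_l\ge an$, and $B=\rho B^0$, where $\rho\to0$ and the entries of $B^0$ lie in $[a,1]$.

*Assumption* 2. Separation and growth: $\delta^2=\min_{k\ne k'}\|B^0_{\cdot k\cdot}-B^0_{\cdot k'\cdot}\|^2>0$, and $m$ and $1/\rho$ are at most a fixed power of $n$.

*Assumption* 3. Layer complexity: for some fixed $c_0>0$,
$$\min\left[\frac{m}{n^2\rho\delta^2},\ \frac{M}{n^{1-c_0}\{1+I(1/2)\}}\right]\to0.$$

Proposition 1 gives simple sufficient conditions for Assumption 3.

Fix $\epsilon\in(0,1/2]$. Let $\Theta$ consist of the pairs $(g',B')$ such that $B'$ is a reordering of the layers of $B$, and each community size of $g'$ is within a factor $1\pm\epsilon/4$ of the corresponding $n_l$. A lower bound over $\Theta$ applies even to estimators that know $\pi$. Constants $c,C>0$ may depend on $K$, $a$, $\epsilon$ and the constants in the hypotheses. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. An event has *overwhelming probability* if its complement has negligible probability.

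We now define the estimator. Put $F=\lceil12/\epsilon\rceil$ and $n_0=\lceil an/(2F+2)\rceil$, and let $\theta\in(0,a]$ be a sufficiently small constant depending on $K,a,\epsilon$. Assign the nodes independently and uniformly to folds $W_0,\ldots,W_F$, and write $W_{F+1}=W_1$. If a fold has fewer than $n_0$ nodes, return any labelling. In round $f=1,\ldots,F$, the training set $U$ is the complement of $W_0\cup W_f\cup W_{f+1}$.

A *candidate* consists of a labelling $h$ of $U$, numbers $t_{kk'}\in\{0,1/n,\ldots,1\}$, and a rule $\phi$ of one of two kinds:

- The block means $x_{kl}/N_{kl}$, clipped to $[a\rho,\rho]$, with value $\rho$ for empty blocks. For this rule put $J=0$.
- The posterior mean $\phi_\nu$, where $\nu$ has $J\ge1$ atoms in $[a\rho,\rho]^d$ whose coordinates and weights are multiples of $\zeta=1/\lceil\exp(\log^2n)\rceil$.

Let $b_i$ be the result of applying $\phi$ to the edge counts and pair counts of layer $i$ in the blocks of $h$. The candidate gives a node $u\notin U$ a label maximizing
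$$S_k(u)=\sum_i\sum_{j\in U}(Y_{iuj}\log b_{ikh_j}-b_{ikh_j}).$$
With $t=t_{kk'}$ and $w_{ij}=(b_{ik'h_j}/b_{ikh_j})^t-1$, define
$$\Gamma_{kk'}(u)=\sum_i\sum_{j\in U}\{t(b_{ik'h_j}-b_{ikh_j})-Y_{iuj}w_{ij}\},\qquad \hat\Gamma_{kk'}(u)=\Gamma_{kk'}(u)-\theta\rho\|w\|^2.$$
Conditionally on the edges within $U$, Markov's inequality and $1+x\le e^x$ give
$$\mathrm{pr}\{S_{k'}(u)\ge S_k(u)\}\le Ee^{t\{S_{k'}(u)-S_k(u)\}}\le\exp\{-E\Gamma_{kk'}(u)\}.\tag{2}$$
So $\Gamma_{kk'}(u)$ is an unbiased estimate of a valid error exponent, even if $h$ and $\phi$ are wrong.

Let $V_k$ be the $n_0$th largest value of $\min_{k'\ne k}\hat\Gamma_{kk'}(u)$ over $u\in W_{f+1}$. Choose a candidate maximizing
$$V=\min_kV_k-J(\log n)^3/n,$$
and use it to label $W_0\cup W_f$. Permute the labels from each round to agree as far as possible with those of round 1 on $W_0$. These labels, with round 1 used for $W_0$, form $\hat g$.

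The analysis has four steps, all proved in the supplementary material. The first relates (1) to familiar quantities.

**LEMMA 1.** *Under Assumptions 1 and 2, $H_t(N)$ is nondecreasing in each entry of $N$, and $I^0\asymp n\rho\delta^2$. For $s\in[1/2,2]$,*
$$I^0_{kk'}-Cm/n\le I_{kk'}(s)/s\le I^0_{kk'},\qquad I(s)\ge c\min(n\rho\delta^2,\ n^3\rho^2\delta^4/m).$$

The next two show that a large value of $V$ can be trusted and is available. Both hold uniformly over $\Theta$, in each round.

**LEMMA 2.** *Under Assumption 1, with overwhelming probability every candidate has the following property. For each label $k$ there is a community whose nodes in $W_0\cup W_f$ each fail to receive label $k$ with probability at most $Ce^{-V}$, conditionally on the folds and the edges within $U\cup W_{f+1}$.*

**LEMMA 3.** *Under Assumptions 1–3, if $I(1-\epsilon)\to\infty$, then with overwhelming probability some candidate has $V\ge(1+\epsilon/5)I(1-\epsilon)$.*

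For the last step, let $(k,k')$ attain $I(1+\epsilon)$, and put $I_+=(1+\epsilon/2)I(1+\epsilon)/(1+\epsilon)$. Take at most $n$ old nodes with known labels and community sizes $n_l'$ within a factor $1\pm\epsilon/4$ of $n_l$. Add one new node, and order the layers uniformly at random. Let $P_k$ and $P_{k'}$ be the laws of the network when the new node has label $k$ and $k'$.

**LEMMA 4.** *Suppose that Assumptions 1–3 hold and $I(1+\epsilon)=O(\log n)$. For each $\eta>0$ there is $c_\eta>0$ such that, for large $n$, all such old labels and every event $\mathcal A$ determined by the old network,*
$$\sum_{y\in\mathcal A}\min\{P_k(y),P_{k'}(y)\}\ge c_\eta e^{-I_+}\{P_k(\mathcal A)-\eta\}.$$

**THEOREM 1 (MAIN THEOREM).** *Let Assumptions 1–3 hold.*

*(i) If $I(1-\epsilon)\to\infty$, then for every fixed $A$,*
$$\sup_\Theta E\,\mathrm{err}(\hat g,g')\le o(1)\,e^{-I(1-\epsilon)}+O(n^{-A}).$$

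*(ii) If $I(1+\epsilon)=O(\log n)$, then for large $n$ every estimator $\tilde g$ satisfies*
$$\sup_\Theta E\,\mathrm{err}(\tilde g,g')\ge c\,e^{-I(1+\epsilon)}.$$

*(iii) If $I(1-\epsilon)\ge\log n$, then $\inf_\Theta\mathrm{pr}\{\mathrm{err}(\hat g,g')=0\}\to1$. If $I(1+\epsilon)\le\log n$, then $\inf_\Theta\mathrm{pr}\{\mathrm{err}(\tilde g,g')=0\}\to0$ for every estimator $\tilde g$.*

**PROPOSITION 1.** *Under Assumptions 1 and 2, each of the following implies Assumption 3:*

*(i) $m=O(n)$ and $n\rho\delta^2\to\infty$;*

*(ii) the entries of $B^0$ lie in an interval of length $O(\delta m^{-1/2})$, as they do whenever $\delta^2\asymp m$;*

*(iii) $\rho\le n^{-c}$ and $\max_{k\ne k'}I_{kk'}(1/2)\le n^{o(1)}\{1+I(1/2)\}$, the second condition being automatic for $K=2$.*

*In cases (i) and (ii), $I(s)/I(1)=1+O(|s-1|^{1/2})+o(1)$ for $s\in[1/2,2]$.*

In cases (i) and (ii), letting $\epsilon$ decrease slowly gives the minimax risk
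$$\exp[-\{1+o(1)\}I(1)]$$
whenever $I(1)\to\infty$ and $I(1)=O(\log n)$.

Under Assumption 1, case (i) contains every sequence for which Theorem 1 of Lei et al. (2020) gives consistency, and there $I(1)\sim I^0$. When $\delta^2\asymp m$ and $m=O(n)$, their requirement $n\rho m^{1/2}\gg(\log n)^{3/2}$ becomes $nm\rho\to\infty$. Cases (ii) and (iii) allow far more layers, and $I(1)$ can then be much smaller than $I^0$. Case (iii) permits any mixture of strong, weak and uninformative layers when $K=2$.

*Remark* 1. The density $\rho$ need not be known. Let $\hat\rho$ be $2/a$ times the observed edge density, rounded up to a power of two. If $I(1-\epsilon)\to\infty$, then $mn\rho\to\infty$, so $\hat\rho\in[\rho,8\rho/a]$ with overwhelming probability. This interval contains boundedly many powers of two, each a valid input with $a^2/8$ in place of $a$. Adding their risks preserves Theorem 1(i).

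We close the section with the tool behind Lemma 4. It estimates the gradient of the power of any test from two samples, with a bound free of the dimension.

**PROPOSITION 2.** *Let $T:\{0,1\}^q\to[0,1]$. There are functions $G_1,\ldots,G_q$ with values in $[-1,1]$, depending only on $T$, such that if $R,R'$ are independent vectors with independent $\mathrm{Bernoulli}(p_j)$ coordinates, then*
$$\frac{\partial}{\partial p_j}ET(R)=EG_j(R,R'),\qquad \sum_j2p_j(1-p_j)EG_j(R,R')^2\le1.$$

## 4. AN EXAMPLE

Take two equal communities, with $n$ divisible by four. Let $B_i$ have diagonal entries $p(1+\gamma u_i)$ and off-diagonal entries $p(1-\gamma u_i)$, where $p\to0$, $0<\gamma\le1/2$, and half the signs $u_i=\pm1$ are positive. Lei et al. (2024) studied $\gamma=1/2$. Proposition 1(ii) applies, and $t=1/2$ is optimal by symmetry and concavity. Computing the posterior mean of the sign gives
$$I(1)=mnp\,E\Big(1-\big[1-\gamma^2\tanh^2\{\mu(X_+-X_-)\}\big]^{1/2}\Big).$$
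Here $X_\pm\sim\mathrm{Binomial}\{n^2/4,p(1\pm\gamma)\}$ are independent, and $\mu\sim\operatorname{artanh}\gamma$ is half their log odds ratio. With $Z$ standard normal,
$$I(1)\sim\begin{cases}mnp\{1-(1-\gamma^2)^{1/2}\},&\gamma\text{ fixed},\ n^2p\to\infty,\\[2pt] (m\lambda/n)\,E\tanh^2(\lambda+\lambda^{1/2}Z),&\gamma\to0,\ n^2p\gamma^2/2\to\lambda\in(0,\infty),\\[2pt] mn^3p^2\{1-(1-\gamma^4)^{1/2}\}/2,&\gamma\text{ fixed},\ n^2p\to0.\end{cases}$$
The three lines follow from the law of large numbers, the central limit theorem, and the contribution of layers with one edge. In each regime the exact recovery threshold is $I(1)=\log n$. Only the first agrees with the threshold for known $B$.

## 5. DISCUSSION

Like global least squares, the estimator searches over all labellings. The low-degree bound of Lei et al. (2024) suggests that no polynomial-time method attains Theorem 1 throughout its range.

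Our sharp bounds require fixed $K$, comparable community sizes and $\rho\to0$, which the polynomial bound of Lei et al. (2020) does not. For $K\ge3$, Assumption 3 can fail when there are many distinguishable layers and some pairs of communities are far better separated than others. We do not determine the exponent in that case.

# Supplementary Material

## PROOFS OF LEMMAS AND MAIN THEOREM

The auxiliary Lemmas 5–7 are proved in the last section, independently of the results that use them. By passing to subsequences, we may suppose that the first ratio in Assumption 3 tends to zero, called *case (a)*, or that the second does, called *case (b)*.

Write $\Delta b=b_{k'\cdot}-b_{k\cdot}$. On $[a\rho,\rho]^d$, Taylor expansion of $D_t$ about the diagonal gives, uniformly in $t$,
$$\psi_{1/2}\asymp\frac n\rho\|\Delta b\|^2,\quad \psi_t+|\partial_t\psi_t|\le C\psi_{1/2},\quad \|\nabla\psi_t\|\le\frac{Cn}\rho\|\Delta b\|,\quad \|\nabla^2\psi_t\|\le\frac{Cn}\rho.\tag{S.1}$$
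These bounds persist with other weights $n_l'\asymp n$. Also, $\psi_t$ is nonnegative and convex in $b$.

The *single-layer mixture* is the experiment $\beta\sim\pi$, $X\mid\beta\sim f_\beta(\cdot\,;N)$. In it, $b=\phi_\pi(X;N)=E(\beta\mid X)$, and for any function $\chi$,
$$\sum_iE\chi(B_i,X_i)=mE\chi(\beta,X).\tag{S.2}$$

Let $\hat b_i$ be the clipped block means, with all $N_{kl}\asymp n^2$. Their entrywise errors are at most $\rho$. By Bernstein's inequality, an error exceeds $y\le\rho$ with probability at most $2\exp(-cn^2y^2/\rho)$. Hence, for a smaller $c$,
$$E\exp(cn^2\|\hat b_i-B_i\|^2/\rho)\le2.\tag{S.3}$$

*Proof of Lemma* 1. In the single-layer mixture, $b$ is a martingale as observations are added. Jensen's inequality gives monotonicity and $H(N)\le I^0_{kk'}$. The order of $I^0$ follows from (S.1).

Take $N=N(s)$, and let $\bar X$ be the unclipped block means. Then $E\|\beta-b\|^2\le E\|\beta-\bar X\|^2\le C\rho/n^2$. In the expansion of $\psi_t(\beta)$ about $b$, the linear term has mean zero. Thus $E\psi_t(\beta)-E\psi_t(b)\le C/n$, and $H(N)\ge I^0_{kk'}-Cm/n$.

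Finally, $E\langle\Delta b,\Delta\bar X\rangle=E\langle\Delta\beta,\Delta\bar X\rangle=E\|\Delta\beta\|^2$. By the Cauchy–Schwarz inequality,
$$E\|\Delta b\|^2\ge\frac{(E\|\Delta\beta\|^2)^2}{E\|\Delta\beta\|^2+C\rho/n^2}.$$
Use $E\|\Delta\beta\|^2\ge\rho^2\delta^2/m$, (S.1) and (S.2). □

*Proof of Lemma* 2. Condition on the folds and the edges within $U$, which fixes all candidates. Since $|\theta w_{ij}|\le1$ and $e^x-1-x\le x^2$ for $|x|\le1$,
$$E\exp[\pm\theta\{\Gamma_{kk'}(u)-E\Gamma_{kk'}(u)\}]\le\exp(\theta^2\rho\|w\|^2).\tag{S.4}$$
Put $x_J=C_1+J(\log n)^3/n$. For a candidate and a label $k$, call $u\in W_{f+1}$ misleading if
$$\min_{k'\ne k}\hat\Gamma_{kk'}(u)\ge\min_{k'\ne k}E\Gamma_{kk'}(u)+x_J.$$
Apply (S.4) to the $k'$ attaining the right-hand minimum. Each node is misleading with probability at most $e^{-\theta x_J}$, independently of the others.

There are at most $K^nn^{K^2}\exp(CJ\log^2n)$ candidates with a given $J$. The probability that some candidate and label have $n_0$ misleading nodes is therefore at most
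$$K\,2^nK^nn^{K^2}\sum_{J\ge0}\exp(CJ\log^2n-\theta n_0x_J)\le e^{-n},$$
for a large constant $C_1$ and large $n$.

Outside this event, one of the $n_0$ top-ranked nodes defining $V_k$ is not misleading. For that node, $\min_{k'\ne k}E\Gamma_{kk'}(u)\ge V-C_1$. These expectations depend on $u\notin U$ only through its community. Sum (2) over $k'$. □

*Proof of Lemma* 3. The procedure is invariant to layer order, so take $B'=B$. With overwhelming probability, every fold contains at least $3n_0/2$ nodes of each community, and the community sizes in $U$ satisfy $n_l'\ge(1-\epsilon/2)n_l$. Condition on such folds, and take $h=g'$ on $U$. Its pair counts $N'$ satisfy $N'\ge N(1-\epsilon)$ for large $n$. For a node $u\notin U$ of community $k$, the mean given the training edges is
$$E\Gamma_{kk'}(u)=\sum_{i,l}n_l'\Big[D_t(b_{ikl},b_{ik'l})-(B_{ikl}-b_{ikl})\{(b_{ik'l}/b_{ikl})^t-1\}\Big].\tag{S.5}$$

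Set $H_*=I^0_{kk'}$ in case (a) and $H_*=H(N')$ in case (b). By Lemma 1, $H_*\ge I(1-\epsilon)/(1-\epsilon)\to\infty$. Choose $t_{kk'}$ within $1/n$ of the maximizer defining $H_*$; by (S.1), this costs $O(H_*/n)$. We claim that one rule gives, for all pairs and with overwhelming probability,
$$E\Gamma_{kk'}(u)\ge\{1-\epsilon/2-o(1)\}H_*,\qquad \rho\|w\|^2\le CH_*,\qquad J(\log n)^3/n=o\{I(1-\epsilon)\},\tag{S.6}$$
with $C$ independent of $\theta$.

In case (a), use the clipped means. By (S.3) and independence, with probability at least $1-e^{-n}$,
$$\mathcal E=(n/\rho)\sum_i\|b_i-B_i\|^2\le C(m/n+1)=o(H_*).$$
By (S.1) and the Cauchy–Schwarz inequality, replacing $b_i$ by $B_i$ changes (S.5) by at most $C\{(H_*\mathcal E)^{1/2}+\mathcal E\}$. Also $\rho\|w\|^2\le C(H_*+\mathcal E)$. This proves (S.6).

In case (b), first use $\phi_\pi$. Lemma 5, applied to (S.5) and to $\sum_i\psi_{1/2}(b_i)$, gives the first two parts of (S.6). Now replace $\pi$ by the prior in Lemma 6. Both quantities change negligibly, because their Lipschitz constants in $(b_1,\ldots,b_m)$ are polynomial in $n$. The third part follows from $J\le CM\log^dn$, case (b) and $I(1/2)\le I(1-\epsilon)$.

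By the lower tail in (S.4), a node of community $k$ satisfies
$$\hat\Gamma_{kk'}(u)\ge E\Gamma_{kk'}(u)-2\theta\rho\|w\|^2-\theta H_*\ge(1-3\epsilon/4)H_*$$
with probability at least $1-e^{-\theta^2H_*}$, provided $\theta$ is small enough. By independence, with probability $1-O(e^{-cn})$ at least $n_0$ nodes of each community in $W_{f+1}$ satisfy this for all $k'$. Since $(1-3\epsilon/4)/(1-\epsilon)\ge1+\epsilon/4$, the lemma follows. □

*Proof of Lemma* 4. Write $\tilde B_i=B_{\sigma(i)}$, with $\sigma$ a uniform permutation. Steps 1–3 treat case (b), in which $M=O(n^{1-c_0}\log n)$.

*Step 1: added observations.* A sweep consists of one new $\mathrm{Bernoulli}(\tilde B_{ijl})$ observation for each $i$ and $j\le l$, independent of everything else given $\sigma$. Let $\mathcal F_r$ be generated by the old network and $r$ sweeps, and let $N^r$ be the resulting sample sizes. For $r\le r_*=\lfloor\epsilon a^2n^2/2\rfloor$, we have $N^r\le N(1+\epsilon)$.

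Let $b_i^r$ be $\phi_\pi$ applied to the counts of layer $i$ at time $r$. Put $\check b_i^r=E(\tilde B_i\mid\mathcal F_r)$ and $z_{il}^r=b^r_{ik'l}/b^r_{ikl}$, and define
$$e_1(r)=\frac n\rho\sum_iE\|\check b_i^r-b_i^r\|^2,\qquad e_2(r)=n\sum_{i,l}E\{b^r_{ikl}(z^r_{il}-1)^2\}.$$

Given $\mathcal F_r$, the next sweep has means $\check b_i^r$. If the matrices were instead drawn independently from $\pi$, its layers would be independent with means $b_i^r$. Kullback–Leibler divergence from a product law is at least the sum of the marginal divergences. Two Bernoulli laws with means $x,y\le\rho$ have divergence at least $(x-y)^2/(2\rho)$. Keeping the coordinate with the largest difference in each layer, the chain rule and Lemma 7 give
$$\sum_{r<r_*}e_1(r)\le CnM\log n.$$

Each layer on its own follows the single-layer mixture. Expanding the square and using the martingale property there gives, for $r'\ge r$,
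$$e_2(r')-e_2(r)=n\sum_{i,l}E\{b^{r'}_{ikl}(z^{r'}_{il}-z^r_{il})^2\}.$$
Moreover $e_2(r_*)\le CI(1+\epsilon)=O(\log n)$.

Put $L=\lceil\log^2n\rceil$ and $r'=r+4nL$. Averaging over $0\le r<r_*-4nL$ yields a deterministic $r$ with
$$e_1(r')+e_2(r')-e_2(r)\le C(M\log n+\log^3n)/n=o(1).\tag{S.7}$$
Fix this $r$, and drop it from $b_i^r$ and $z_{il}^r$.

*Step 2: two changes of measure.* Let $t$ maximize $\sum_{i,l}n_l'ED_t(b_{ikl},b_{ik'l})$, and call the maximum $H'$. This function of $t$ is nonnegative and vanishes at both endpoints, so we may take $t$ interior, with derivative zero. By Lemma 1, $H'\le(1+\epsilon/4)I(1+\epsilon)/(1+\epsilon)$, so
$$I_+\ge(1+\epsilon/6)H'.\tag{S.8}$$
Define
$$p_{il}=\tilde B_{ikl}z_{il}^{\,t},\qquad p'_{il}=\tilde B_{ik'l}z_{il}^{\,t-1},$$
both in $[a^2\rho,\rho/a]$. Extend $P_k$ and $P_{k'}$ to include $\sigma$ and the $r$ sweeps. Define $Q_k$ and $Q_{k'}$ by keeping the law of $(\sigma,\mathcal F_r)$, and drawing the edges from the new node to community $l$ in layer $i$ independently with probabilities $p_{il}$ and $p'_{il}$, respectively.

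Let $\kappa(x)=x\log x-x+1$ and $\Xi=n\rho\sum_{i,l}(z_{il}-1)^2$, so that $E\Xi\le CH'$. Under $Q_k$, given $(\sigma,\mathcal F_r)$, the variable $\log(dQ_k/dP_k)$ has variance at most $C\Xi$ and mean
$$\sum_{i,l}n_l'\tilde B_{ikl}\,\kappa(z_{il}^{\,t})+O(\rho\Xi).$$
For $z=y/x$, direct calculation gives
$$x\kappa(z^t)=(D_t-t\,\partial_tD_t)(x,y),\qquad y\kappa(z^{t-1})=\{D_t+(1-t)\partial_tD_t\}(x,y).$$
By Lemma 5, applied given $\sigma$, and the choice of $t$, the conditional mean is $H'+o_P(1+H')$. The second identity gives the same result for $k'$.

By Chebyshev's inequality and (S.8), there is $C_\eta$ such that each log likelihood ratio exceeds $I_++C_\eta$ with probability at most $\eta/3$ under its $Q$ law. Hence every event $\mathcal D$ satisfies
$$P_v(\mathcal D)\ge e^{-I_+-C_\eta}\{Q_v(\mathcal D)-\eta/3\}\qquad(v=k,k').\tag{S.9}$$

*Step 3: the new laws are indistinguishable.* Since $p'_{il}-p_{il}=z_{il}^{\,t-1}(\tilde B_{ik'l}-z_{il}\tilde B_{ikl})$,
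$$|E(p'_{il}-p_{il}\mid\mathcal F_{r'})|\le C\|\check b_i^{r'}-b_i^{r'}\|+C\rho|z_{il}^{r'}-z_{il}|.$$
Index the new node's possible edges, over all layers, by $j$. Then (S.7) gives
$$\sum_jE\big[\{E(p'_j-p_j\mid\mathcal F_{r'})\}^2\big]=o(\rho).\tag{S.10}$$

Let $T$ be the indicator of an event determined by the network. Let $\tau(\alpha)$ be its expectation when the new edges have probabilities $p^{(\alpha)}=(1-\alpha)p+\alpha p'$. Apply Proposition 2 given $(\sigma,\mathcal F_r)$. For two draws $R,R'$ with these probabilities,
$$\tau'(\alpha)=E\sum_j(p'_j-p_j)G_j(R,R'),\qquad E\sum_jG_j(R,R')^2\le C/\rho.\tag{S.11}$$
The functions $G_j$ depend on the old network but not on $\sigma$.

We can simulate $R,R'$ from sweeps $r+1,\ldots,r'$ without knowing $\sigma$. For a coordinate in layer $i$ and community $l$, average $L$ unused observations from block $(k,l)$ and $L$ from block $(k',l)$, obtaining $\bar y$ and $\bar y'$. Using independent randomization, output one with probability
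$$\min\{1,\ (1-\alpha)z_{il}^{\,t}\bar y+\alpha z_{il}^{\,t-1}\bar y'\}.$$
At most $4nL$ observations are used from any block of any layer. Without truncation, the output would have mean $p^{(\alpha)}_{il}$ given $(\sigma,\mathcal F_r)$. Truncation requires $\max(\bar y,\bar y')>a$, which has probability at most $2e^{-cL}$. There are polynomially many coordinates, so using the simulated pair changes both expectations in (S.11) negligibly.

For the simulated pair, $G_j$ is a function of $\mathcal F_{r'}$ and independent randomness. We may therefore replace $p_j'-p_j$ by its conditional mean given $\mathcal F_{r'}$. The Cauchy–Schwarz inequality and (S.10) show that $\tau'(\alpha)=o(1)$, uniformly in $\alpha$ and $T$. Thus the laws of the network under $Q_k$ and $Q_{k'}$ are $o(1)$ apart in total variation.

*Step 4: conclusion.* In case (a), use no sweeps and carry out Step 2 with $b_i=\tilde B_i$. The sums there are deterministic, so Lemma 5 is not needed. Lemma 1 gives $I^0_{kk'}\le\{1+o(1)\}I(1+\epsilon)/(1+\epsilon)$, so (S.8) and (S.9) hold. Now $p=p'$, and hence $Q_k=Q_{k'}$.

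In either case, apply (S.9) to $\mathcal D=\{y\in\mathcal A:P_k(y)\le P_{k'}(y)\}$ with $v=k$, and to $\mathcal A\setminus\mathcal D$ with $v=k'$. Add the two bounds, and use
$$Q_k(\mathcal D)+Q_{k'}(\mathcal A\setminus\mathcal D)\ge Q_k(\mathcal A)-o(1)=P_k(\mathcal A)-o(1).\qquad\square$$

*Proof of Theorem* 1. (i) By Lemmas 2 and 3, with overwhelming probability the selected candidate associates with each label a community that receives it except with probability
$$p_*=C\exp\{-(1+\epsilon/5)I(1-\epsilon)\}=o(1)\,e^{-I(1-\epsilon)}.$$
Once $p_*<1/2$, two labels cannot share a community, so the association is a bijection. Relative to it, the nodes of $W_0\cup W_f$ are mislabelled conditionally independently, each with probability at most $p_*$.

With overwhelming probability, every round makes fewer than $n_0/4$ errors on $W_0$, and each community has at least $n_0$ nodes there. The correct alignment of two rounds then leaves fewer than $n_0/2$ disagreements, and any other leaves more than $n_0/2$. All rounds are therefore aligned correctly, and the risk is at most $p_*$ plus a negligible term.

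(ii) Choose a set $S$ of $n_*=\lfloor a\epsilon n/5\rfloor$ nodes in community $k$ of $g$. Give them independent uniform labels in $\{k,k'\}$, keep the other labels, and order the layers uniformly at random. This is a prior on $\Theta$. To bound its Bayes risk, it suffices to consider nonrandomized estimators.

Permute the labels of $\tilde g$ to agree best with $g$ outside $S$. If $\mathrm{err}(\tilde g,g')<a/4$, this is the permutation attaining the loss, since each community has at least $4an/5$ nodes outside $S$. Otherwise $n\,\mathrm{err}(\tilde g,g')\ge n_*$. In both cases, $n\,\mathrm{err}(\tilde g,g')$ is at least the number of errors in $S$.

For a node of $S$, condition on all other labels, and apply Lemma 4 with $\eta=1/2$ and $\mathcal A$ the whole space. Its error probability is at least $ce^{-I_+}$. Sum over $S$, and use $I_+\le I(1+\epsilon)$.

(iii) The first assertion follows from (i) and Markov's inequality. For the second, let $q$ be the probability, under the prior just used, that the aligned estimator labels all of $S$ correctly. It suffices to show that $q\to0$.

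Add one more node with a uniform label in $\{k,k'\}$. Let $x=(x_1,\ldots,x_{n_*+1})$ be the random labels, and let $P_x$ be the law of the enlarged network. Define
$$q_j=2^{-n_*-1}\sum_y\sum_{x_{>j}}\max_{x_{\le j}}P_x(y),$$
so that $q_0=1$ and $q_j\ge0$.

Deleting the $j$th of these nodes leaves a copy of the original experiment. Let $\mathcal A(x_{-j})$ be the event that the aligned estimator, applied to that copy, returns $x_{-j}$. These events are disjoint. Since the sum of two numbers minus their maximum is their minimum, Lemma 4 gives
$$\begin{aligned}q_{j-1}-q_j&=2^{-n_*-1}\sum_y\sum_{x_{>j}}\min_{x_j}\max_{x_{<j}}P_x(y)\\&\ge2^{-n_*-1}\sum_{x_{-j}}\ \sum_{y\in\mathcal A(x_{-j})}\min_{x_j}P_x(y)\ \ge\ \tfrac12c_\eta e^{-I_+}(q-\eta).\end{aligned}$$
Summing over $j$ gives $q\le\eta+2e^{I_+}/(c_\eta n_*)$. If $I(1+\epsilon)\le\log n$, then $e^{I_+}=o(n)$. As $\eta$ is arbitrary, $q\to0$. □

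*Proof of Proposition* 1. In case (i), the first ratio in Assumption 3 tends to zero, and Lemma 1 gives $I(s)\sim sI^0$.

In case (ii), put $\Lambda=n^2\rho\delta^2/m$. The entries of $B$ lie in an interval of length $\omega$, with $\omega^2\le C\Lambda\rho/n^2$. Thus $M\le C(1+\Lambda)^{d/2}$. Assumption 3 follows by treating $\Lambda\ge\log n$ and $\Lambda<\log n$ separately.

In the single-layer mixture, one more observation $y$ in block $(j,l)$ moves $b$ by
$$\mathrm{cov}(\beta,\beta_{jl}\mid X)\,(y-b_{jl})/\{b_{jl}(1-b_{jl})\}.$$
This has conditional mean zero and mean squared norm at most $C\omega^4/\rho$. Passing between $N(1)$ and $N(s)$ takes at most $Cvn^2$ observations, where $v=|s-1|+n^{-2}$. By (S.1) and Lemma 1,
$$|H\{N(s)\}-H\{N(1)\}|\le\frac{Cm}n\min(1,v\Lambda^2),\qquad H\{N(1)\}\ge\frac{cm}n\min(\Lambda,\Lambda^2).$$
The ratio is $O(v^{1/2})$ for every pair, as required.

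In case (iii), fix a small $\gamma>0$. Call layer $i$ strong if $\|\Delta B_i\|>n^{\gamma-1}\rho^{1/2}$ for some pair. By (S.12) below, it contributes at least $cn^{2\gamma-1}$ to $H_{1/2}\{N(1/2)\}$ for that pair. There are thus at most $Cn^{1-2\gamma}\max_{k\ne k'}I_{kk'}(1/2)$ strong layers.

In any other layer, symmetry puts every entry within $2n^{\gamma-1}\rho^{1/2}$ of $B_{i11}$. These layers occupy at most $C(1+n\rho^{1/2})n^{\gamma(d-1)}$ cubes. For small $\gamma$ and $c_0$, the second ratio in Assumption 3 tends to zero. □

## BOUNDS FOR MIXTURES AND POSTERIOR MEANS

*Proof of Proposition* 2. Form $\tilde R$ by taking each coordinate from $R$ or $R'$ according to an independent fair coin. It has the same law as $R$. Let $\partial_jT$ be the change in $T$ when coordinate $j$ goes from zero to one, and put
$$G_j(R,R')=E\{\partial_jT(\tilde R)\mid R,R'\}.$$
This function does not involve $p$. The first identity holds because $ET(R)$ is affine in $p_j$ with slope $E\partial_jT(R)$.

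Given $R,R'$, the variables $2\tilde R_j-1$ with $R_j\ne R_j'$ are independent fair signs, and their covariances with $T(\tilde R)$ are $G_j/2$. The conditional variance of $T(\tilde R)$ is at most $1/4$, so Bessel's inequality gives $\sum_j1_{\{R_j\ne R_j'\}}G_j^2\le1$. Take expectations, noting that $G_j$ is independent of $(R_j,R_j')$. □

In the remaining lemmas, Assumptions 1 and 2 hold and all $N_{kl}\asymp n^2$. In Lemmas 5 and 6, the $X_i\sim f_{B_i}(\cdot\,;N)$ are independent, and $b_i=\phi_\pi(X_i;N)$.

**LEMMA 5.** *Let $\Phi$ and $\Psi$ be a scalar and a vector function on $[a\rho,\rho]^d$, with $|\Phi|\le Cn$ and $\|\nabla\Phi(b)\|+\|\Psi(b)\|\le Cn\|\Delta b\|/\rho$. With overwhelming probability,*
$$\Big|\sum_i\{\Phi(b_i)+\langle B_i-b_i,\Psi(b_i)\rangle\}-\sum_iE\Phi(b_i)\Big|\le n^{-1/3}\{1+H(N)\}^{1/2}.$$

*Proof.* The inner products have total mean zero by (S.2). In the single-layer mixture, $b-\beta=E(\beta-\hat b\mid X)-(\beta-\hat b)$. Jensen's inequality and (S.3) give $E\exp(cn^2\|b-\beta\|^2/\rho)\le2$, so
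$$\sum_i\mathrm{pr}(\|b_i-B_i\|>\rho^{1/2}n^{-1}\log n)\le2m\exp(-c\log^2n).\tag{S.12}$$
Replace $b_i$ by $B_i$ on the $i$th of these events. This changes the sum with negligible probability, and changes all expectations involved negligibly.

After this replacement, let $\xi_i=n\|\Delta b_i\|^2/\rho$ and $v=(\log n)^2/n$. Then $\sum_iE\xi_i\le C\{1+H(N)\}$. The possible values of $\xi_i^{1/2}$ differ by at most $Cv^{1/2}$, so also $\xi_i\le C\{1+H(N)\}$ always.

Two possible values of the $i$th summand, corresponding to $\xi_i$ and $\xi_i'$, differ by at most $C\{v(\xi_i+\xi_i')\}^{1/2}$. Hence the total variance and the squared range of each summand are both at most $Cv\{1+H(N)\}$. Bernstein's inequality bounds the failure probability by $2\exp(-cn^{1/6}/\log n)$. □

**LEMMA 6.** *There is a prior $\nu$ of the kind allowed in Section 3, with at most $CM\log^dn$ atoms, such that $\max_i\|\phi_\nu(X_i;N)-b_i\|$ is negligible with overwhelming probability.*

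*Proof.* Let $r=\lceil\log n\rceil$. In each occupied cube, Carathéodory's theorem replaces the conditional law of $\pi$ by a law on at most $(r+2)^d$ of its atoms, with the same moments up to degree $r+1$. Let $\mu$ be the difference of these two laws, and let $b^0$ be an atom in the cube. If $\chi(b)$ is one or a coordinate of $b$, then
$$\sum_x\frac{\{\int\chi(b)f_b(x)\,d\mu(b)\}^2}{f_{b^0}(x)}=\iint\chi(b)\chi(b')\prod_{j\le l}\left\{1+\frac{(b_{jl}-b^0_{jl})(b'_{jl}-b^0_{jl})}{b^0_{jl}(1-b^0_{jl})}\right\}^{N_{jl}}d\mu(b)\,d\mu(b').$$
The part of the product of degree $q$ in $b-b^0$ integrates to zero for $q\le r$. It is at most $C^q/q!$ in absolute value, because the cube has side $\rho^{1/2}/n$. The right side is therefore negligible. By the Cauchy–Schwarz inequality, so is $\sum_x|\int\chi f_b(x)\,d\mu|$.

Combine the new laws using the original masses of the cubes. Round atoms and weights to the allowed grid, keeping total mass one, and call the result $\nu$. Rounding contributes at most $C(n^2+m)\zeta$, so $\sum_x|\int\chi f_b(x)\,d(\pi-\nu)|$ is negligible. Finally,
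$$\{\phi_\pi(x)-\phi_\nu(x)\}\int f_b(x)\,d\pi=\int\{b-\phi_\nu(x)\}f_b(x)\,d(\pi-\nu).$$
Sum the norms over $x$, and apply (S.2) and Markov's inequality. □

**LEMMA 7.** *Observe $N_{kl}$ Bernoulli variables in each block of each layer. Let $P$ be their law when the matrices are a uniform permutation of $B_1,\ldots,B_m$, and $\tilde P$ their law when the matrices are independent draws from $\pi$. Then $\mathrm{KL}(P\,\|\,\tilde P)\le CM(1+\log m)$.*

*Proof.* By sufficiency, we may work with the counts. Write $\bar f_S=|S|^{-1}\sum_{j\in S}f_{B_j}$, and let $\bar f$ be the average over all layers. Given the indices assigned to the earlier layers, layer $i$ has law $\bar f_{S_i}$, where $S_i$ is a uniform subset of size $m-i+1$. The chain rule, convexity and $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(P\,\|\,\tilde P)\le\sum_i\sum_x\frac{\mathrm{var}\{\bar f_{S_i}(x)\}}{\bar f(x)}\le\sum_i\frac1{m-i+1}\sum_x\frac{m^{-1}\sum_jf_{B_j}(x)^2}{\bar f(x)}\le(1+\log m)\sum_x\max_jf_{B_j}(x).$$
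The second inequality uses the variance formula for sampling without replacement.

For one binomial coordinate, the Cauchy–Schwarz inequality gives
$$\sum_x|\partial_bf_b(x)|\le[N_{kl}/\{b(1-b)\}]^{1/2}\le Cn\rho^{-1/2}.$$
Integrating shows that $\sum_x\sup_bf_b(x)\le C$ when $b$ ranges over a subinterval of $[a\rho,\rho]$ of length at most $\rho^{1/2}/n$. Multiply over the $d$ coordinates, and add over the $M$ occupied cubes. □
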